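# Diffusion Representations of Optimal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion representation embeds data in a Euclidean space so that diffusion distances are preserved, without a spectral decomposition. For the measure-based Gaussian correlation kernel, Salhov, Bermanis, Wolf and Averbuch constructed one for a single diffusion step and a Gaussian mixture with a common covariance. Its error is additive, and its length is exponential in the order of a Taylor expansion.

We treat every probability measure on $\mathbb R^m$ and every diffusion time $t$. We show that $O(\zeta^{-2}m\log(tL))$ coordinates preserve all diffusion distances in a ball with relative error $\zeta$. Here $L$ bounds the dimension, the radius and the logarithm of a nondegeneracy parameter of the measure. For one step and a mixture with unequal covariances, this dimension is attained in closed form at polynomial cost. For $t\ge2$ we prove a matching lower bound for all maps, including nonlinear ones, provided that $tL$ exceeds a fixed power of $m$ and $\zeta\ge(tL)^{-cm}$.

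*Keywords:* diffusion maps, diffusion distance, measure-based kernel, relative error, dimensionality reduction

## 1. Introduction

Diffusion maps [1] compare two data points through the distributions of the random walks that start at them. The measure-based Gaussian correlation (MGC) kernel [2] builds these walks from a measure that models the data, so no manifold assumption is needed. In both settings, coordinates are usually obtained from eigenvectors of a kernel matrix. These are expensive to compute and change when points are added.

Salhov, Bermanis, Wolf and Averbuch [3] avoid this step when the measure is a Gaussian mixture model (GMM). They derive a closed form for the one-step diffusion distance [3, Theorem 3.1]. From it they obtain a representation with a prescribed additive error [3, Lemma 5.2]. This representation requires identical covariances and a lower bound on the stationary density. Its length is about $m^{l-1}$ when $l$ Taylor terms are kept. Shortening it and treating $t>1$ are both left open in [3]. A randomized representation, based on approximating the diffusion maps kernel, was later proposed in [4].

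Stronger guarantees are known for shift-invariant kernels, through random Fourier features [5]. Chen and Phillips [6] preserve the Gaussian kernel distance on a bounded set with relative error, in a dimension that is optimal up to logarithmic factors. Extensions to other kernels and to manifolds appear in [7, 8, 9], and weighted Fourier features for separated mixtures in [10]. These results cover the MGC geometry of a single Gaussian, but in general that geometry is not shift invariant.

Gilbert and O'Neill [11] embed data by independent samples of a Gaussian process, a construction due to Adler, Krishnan, Taylor and Weinberger. They prove a uniform additive bound for diffusion distances. Such a bound does not control pairs that are much closer than the diameter, and diffusion can make this ratio exponentially small in $t$. Zhang and Kileel [12] obtain relative errors for sketches of polynomial images.

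We determine the dimension needed for relative error in the MGC geometry.

* **Upper bound (Theorem 4.2).** For every measure and every $t$, $O(\zeta^{-2}m\log(tL))$ coordinates suffice. No mixture model or density threshold is assumed.
* **Closed form (Theorem 5.1).** For $t=1$ and a GMM with arbitrary positive definite covariances, an explicit formula attains this dimension at polynomial cost. The dimension does not depend on the number of components.
* **Lower bound (Theorem 6.2).** For $t\ge2$, in the range given in the abstract, no map does better by more than a constant factor. This holds even on the unit ball and for mixtures with a common covariance. In particular, the worst-case dimension grows with the diffusion time.

Section 2 fixes the setting, and Section 3 bounds the diffusion distance from below. The representations are constructed in Sections 4 and 5. Section 6 proves optimality, using a construction given in Appendix A.

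## 2. Problem formulation and mathematical preliminaries

Let $q$ be a probability measure on $\mathbb R^m$, and let $d_t$ be its diffusion distance at an integer time $t\ge1$, as defined below. For $0<\zeta\le1/2$, a map $f:X\to\mathbb R^k$ is a *$\zeta$-representation at time $t$* if

$$(1-\zeta)\,d_t(x,z)\le|f(x)-f(z)|\le(1+\zeta)\,d_t(x,z)\qquad\text{for all }x,z\in X.$$

Since $d_t$ is bounded in terms of $m$ and the bandwidth alone, this requirement implies an additive one, as used in [3].

Throughout, $C$ and $c$ are positive absolute constants whose values may change. Constants implicit in $O(\cdot)$ are also absolute.

### 2.1. The measure-based diffusion

Let $g(\cdot;\theta,\Sigma)$ be the Gaussian density with mean $\theta$ and covariance $\Sigma$. The MGC kernel is

$$k_\varepsilon(x,y)=\int g(r;x,\tfrac\varepsilon2I)\,g(r;y,\tfrac\varepsilon2I)\,q(dr).$$

Rescaling space multiplies all diffusion distances by one constant. We therefore take $\varepsilon=2$ and write $g=g(\cdot;0,I)$.

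The stationary density is $\nu=q*g$, and the transition density is $k_\varepsilon(x,y)/\nu(x)$. Let $p_x^t$ be the density after $t$ steps from $x$, and put $p_x=p_x^1$. As in [3],

$$d_t(x,z)=\|p_x^t-p_z^t\|_{L^2(\mathbb R^m)}.$$

Define

$$e_x(r)=e^{-(x-r)\cdot(x-r)/2},\qquad Z(x)=\int e_x\,dq,\qquad \pi_x(dr)=\frac{e_x(r)}{Z(x)}\,q(dr).$$

A step of the walk splits into two halves. Given $Y_{s-1}$, draw $R_s\sim\pi_{Y_{s-1}}$, and then draw $Y_s\sim N(R_s,I)$. The corresponding operators are

$$AW(y)=\int W\,d\pi_y,\qquad BW(r)=\int W(y)\,g(y-r)\,dy,\qquad P=AB,\qquad Q=BA.$$

The contractions $A:L^2(q)\to L^2(\nu)$ and $B:L^2(\nu)\to L^2(q)$ are adjoint. Hence $Q$ is positive semidefinite on $L^2(q)$, as is familiar for two-block Gibbs samplers.

We also apply these operators to Hilbert-valued functions. Put $U_0(r)=g(\cdot-r)\in L^2(\mathbb R^m)$ and $U_j=Q^jU_0$. Then

$$p_x^t=AU_{t-1}(x),\qquad \|U_j(r)\|\le1. \tag{2.1}$$

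### 2.2. Admissible measures

Define the *spread* of $q$ by

$$\sigma(q)=\min_{|u|=1,\ b\in\mathbb R}\int(u\cdot r-b)^2e^{-|r|^2}\,q(dr).$$

We call $q$ *$L$-admissible* if $L\ge3m$ and $\sigma(q)\ge e^{-L}$. The analyzed domain is $X=\{x:|x|\le L\}$.

The spread is positive unless $q$ is carried by a hyperplane. In that case $p_x^t$ is the product of a fixed Gaussian and the corresponding density on the affine hull of the support, so we may work in that hull. Thus every measure and every bounded domain are covered by some $L$.

We have $|x-r|^2/2\le\frac32|x|^2+\frac34|r|^2$ and $|r|^2e^{-|r|^2/4}\le2$. So admissibility gives

$$1\ge Z(x)\ge\tfrac12e^{-3L^2/2}\sigma(q)\ge e^{-3L^2},\qquad x\in X. \tag{2.2}$$

### 2.3. Quoted results

A *Gaussian sketch* $\Gamma$ of a separable real Hilbert space is given, in an orthonormal basis, by a matrix with $k$ rows and independent $N(0,1/k)$ entries. For each vector $w$, the image $\Gamma w$ is defined almost surely.

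**(F1)** Let $T$ be a countable set of unit vectors whose $\eta$-covering numbers are at most $(b/\eta)^v$ for $0<\eta\le1$, where $b\ge2$ and $v\ge1$. Suppose $k\ge C\zeta^{-2}(v\log b+\log(1/\delta))$. Then, with probability at least $1-\delta$, we have $\big||\Gamma w|-1\big|\le\zeta$ for all $w\in T$. This is the matrix deviation inequality combined with Dudley's inequality [13, Chapters 8 and 9], applied to finite subsets of $T$.

**(F2)** If $j\ge v$, then $j$ real polynomials of degree at most $\Delta$ in $v$ variables realize at most $(4e\Delta j/v)^v$ sign vectors in $\{\pm1\}^j$ (Warren [14]).

**(F3)** Let $N\ge C$ and $N^{-1/4}\le\epsilon\le c$. There is a set of at most $N$ points in the unit ball of $\mathbb R^N$, at mutual distances at least $\epsilon$, with the following property. Every map into $\mathbb R^k$ that preserves its squared distances within factors $1\pm\epsilon$ has $k\ge c\epsilon^{-2}\log N$.

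This is due to Larsen and Nelson [15, Theorem 2 and Section 3]. Their set consists of $0$, basis vectors, and normalized sums of $\epsilon^{-2}/256$ basis vectors, which gives the stated norms and separation.

## 3. Explicit lower bounds for the diffusion distance

Relative errors require control of how close two diffused distributions can be. For the standard normal measure, $d_t$ decays like $2^{-t}$. Theorem 3.1 shows that the decay is never faster than exponential.

**Theorem 3.1.** *If $q$ is $L$-admissible, then $d_t(x,z)\ge e^{-CtL^3}|x-z|$ for all $x,z\in X$ and $t\ge1$.*

*Proof.* Fix $x\ne z$ and put

$$u=\frac{x-z}{|x-z|},\qquad \varphi=\frac{e_x/Z(x)-e_z/Z(z)}{|x-z|},\qquad h_t=\frac{p_x^t-p_z^t}{|x-z|}.$$

By (2.2) and $|\nabla Z|\le1$, the gradient of $e_x(r)/Z(x)$ with respect to $x\in X$ has norm at most $e^{6L^2}(1+|r-x|)e^{-|r-x|^2/2}$. Therefore

$$(1+|r|^2)|\varphi(r)|\le M:=e^{CL^2}\qquad\text{for all }r.$$

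Run the chain from $R_1\sim q$. Then $\int\psi h_t\,dy=\mathbb E[\varphi(R_1)\psi(Y_t)]$ for bounded $\psi$. By stationarity, $(R_{s+1},Y_s)$ and $(R_s,Y_s)$ have the same law. So $Y_t-R_1$ is a sum of $2t-1$ standard normal vectors, possibly dependent. It follows that

$$\int|y|^2|h_t|\,dy\le\mathbb E\big[|\varphi(R_1)||Y_t|^2\big]\le2M+2M(2t-1)^2m\le8Mmt^2. \tag{3.1}$$

The density $p_x$ has the same mean as $\pi_x$, and the derivative of this mean in $x$ is the covariance of $\pi_x$. For $w\in X$ we have $e_w(r)/Z(w)\ge e^{-L^2-|r|^2}$. Thus

$$\int(u\cdot y)\,h_1\,dy=\int_0^1\operatorname{Var}_{\pi_{z+s(x-z)}}(u\cdot r)\,ds\ge e^{-L^2}\sigma(q)\ge e^{-2L^2}.$$

The Cauchy–Schwarz inequality and (3.1) now give $\|h_1\|_1\ge e^{-CL^2}$. Since $h_1=\nu A\varphi$,

$$\langle\varphi,Q\varphi\rangle_q=\|A\varphi\|_{L^2(\nu)}^2\ge\|h_1\|_1^2\ge e^{-CL^2}.$$

Jensen's inequality for the spectral measure of $Q$ yields

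$$M\|h_t\|_1\ge\int h_t\,A\varphi\,dy=\langle\varphi,Q^t\varphi\rangle_q\ge\frac{\langle\varphi,Q\varphi\rangle_q^t}{\|\varphi\|_{L^2(q)}^{2t-2}}\ge e^{-CtL^2}.$$

Finally, let $\rho^2=16Mmt^2/\|h_t\|_1$, so that $\rho\le e^{CtL^2}$. By (3.1), at least half of $\|h_t\|_1$ lies in the ball of radius $\rho$. Hence $\|h_t\|_2\ge\frac12(2\rho)^{-m/2}\|h_t\|_1\ge e^{-CtL^3}$. ∎

For one step and a smooth measure there is a sharp, dimension-free estimate. It keeps the cost in Section 5 polynomial.

**Theorem 3.2.** *Let $q=q_1*N(0,\tau I)$, where $q_1$ is a probability measure and $\tau>0$. Put $\kappa=\tau/(1+\tau)$ and $\beta=\kappa^2/(4+4\kappa)$. Then*

$$\langle p_x,p_z\rangle\le e^{-\beta|x-z|^2}\|p_x\|\,\|p_z\|\qquad\text{for all }x,z\in\mathbb R^m.$$

*Equality holds when $q_1$ is a point mass.*

*Proof.* Let $\mu$ be the image of $e^{-(1-\kappa)|\theta|^2/2}q_1(d\theta)$ under $\theta\mapsto(1-\kappa)\theta$. Set

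$$H_x=\int e^{x\cdot s}\,g(\cdot;s,(1+\kappa)I)\,\mu(ds).$$

Completing squares shows that $p_x$ is a positive multiple of the translate $\tilde H_x=H_x(\cdot-\kappa x)$.

Put $\lambda=\kappa/(2+2\kappa)$, $\bar x=(1-\lambda)x+\lambda z$ and $\bar z=\lambda x+(1-\lambda)z$. Then

$$\langle\tilde H_x,\tilde H_z\rangle=\iint e^{x\cdot s+z\cdot s'}\,g\big(\kappa(x-z)+s-s';0,(2+2\kappa)I\big)\,\mu(ds)\,\mu(ds')=e^{-\beta|x-z|^2}\langle H_{\bar x},H_{\bar z}\rangle.$$

The function $x\mapsto\|H_x\|^2$ is the Laplace transform of a positive measure, so it is log-convex. Therefore

$$\langle H_{\bar x},H_{\bar z}\rangle\le\|H_{\bar x}\|\,\|H_{\bar z}\|\le\|H_x\|\,\|H_z\|=\|\tilde H_x\|\,\|\tilde H_z\|.$$

Both inequalities are equalities when $\mu$ is a point mass. ∎

## 4. Diffusion representations at an arbitrary time

A direct net argument based on Theorem 3.1 gives a dimension linear in $t$. We obtain a logarithm by using analyticity. The map $x\mapsto p_x^t$ is close, in relative error, to a rational map of degree about $tL^3$, and only the logarithm of the degree enters the dimension.

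Using Taylor polynomials to bound entropy is an idea associated with Yomdin. The count below is Dudley's random separation argument combined with (F2). See [12] for related bounds on polynomial images.

**Lemma 4.1.** *Let $\mathcal H$ be a separable real Hilbert space and let $M\ge16$. Let $F$ and $Z$ be entire functions on $\mathbb C^m$, with values in the complexification of $\mathcal H$ and in $\mathbb C$ respectively. Assume that both are real on $\mathbb R^m$ and bounded by $M$ on the complex ball of radius $4L$. Assume also that $Z\ge1/M$ on $X$, and that $\Phi=F/Z$ satisfies*

$$\|\Phi(x)-\Phi(z)\|\ge|x-z|/M,\qquad x,z\in X.$$

*(a) Let $0<\eta\le1/2$ and $\ell=\lceil C\log(M/\eta)\rceil$. Let $\Phi_\ell=F_\ell/Z_\ell$ be the quotient of the Taylor polynomials of degree $\ell$ at $0$. Then, for $x,z\in X$,*

$$\|(\Phi-\Phi_\ell)(x)-(\Phi-\Phi_\ell)(z)\|\le\eta\,\|\Phi(x)-\Phi(z)\|.$$

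*(b) Let $X_0\subset X$ be countable and let $k\ge C\zeta^{-2}(m\log\log M+\log(1/\delta))$. With probability at least $1-\delta$, a Gaussian sketch preserves all distances in $\Phi(X_0)$ within factors $1\pm\zeta$.*

*Proof.* (a) By Cauchy's estimates, both Taylor remainders are at most $M2^{-\ell}$ on the complex ball of radius $2L$. Their directional derivatives on $X$ obey the same bound, and those of $F$ and $Z$ are at most $M$.

In particular, $Z_\ell\ge1/(2M)$ on $X$. The quotient rule then shows that $\Phi-\Phi_\ell$ is $CM^62^{-\ell}$-Lipschitz on $X$. Our choice of $\ell$ makes this constant at most $\eta/M$, which proves (a).

(b) Call $(\Phi(x)-\Phi(z))/\|\Phi(x)-\Phi(z)\|$ a unit secant. Suppose that $N\ge2$ unit secants are $5\eta$-separated. By (a), each is within $2\eta$ of the corresponding unit secant of $\Phi_\ell$, so the latter are $\eta$-separated. They are positive multiples of values of

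$$\Pi(x,z)=F_\ell(x)Z_\ell(z)-F_\ell(z)Z_\ell(x).$$

This is a polynomial map of degree at most $2\ell$ in $2m$ variables, with values in a finite-dimensional space.

A uniformly random hyperplane through $0$ in that space separates two given secants with probability at least $\eta/\pi$. By a union bound, some $j=\lceil2\pi\eta^{-1}\log N\rceil+2m$ hyperplanes avoid all $N$ secants and separate every pair. Applying (F2) to the compositions of their linear forms with $\Pi$ gives

$$N\le(4e\ell j/m)^{2m}.$$

With $y=(\log N)/(2m)$, this implies $e^y\le C(\ell/\eta)(1+y)$. Since $1+y\le2e^{y/2}$, we obtain

$$N\le(C\ell/\eta)^{4m}\le(C\eta^{-1}\log M)^{8m}.$$

A maximal separated set is a cover, so (F1) completes the proof. ∎

We now define the representation, which is a Gaussian process embedding in the sense of [11]. Let $G:\mathbb R^m\to\mathbb R^k$ have coordinates

$$G_i(r)=k^{-1/2}(4\pi)^{-m/4}e^{-|r|^2/4}\sum_{\alpha\in\mathbb N_0^m}\xi_{i,\alpha}\frac{r^\alpha}{\sqrt{2^{|\alpha|}\alpha!}},$$

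where the $\xi_{i,\alpha}$ are independent standard normal variables. The field $G$ does not depend on the measure or on the data. Set

$$f_1=AG,\qquad f_{t+1}=Pf_t. \tag{4.1}$$

**Theorem 4.2.** *Let $q$ be $L$-admissible, $t\ge1$ and $0<\zeta,\delta\le1/2$.*

*(a) If*

$$k\ge C\zeta^{-2}\big(m\log(tL)+\log(1/\delta)\big),$$

*then, with probability at least $1-\delta$, the map $f_t$ is a $\zeta$-representation at time $t$ on all of $X$.*

*(b) There is also a deterministic $\zeta$-representation by $\binom{\ell+m}{m}$ rational functions of degree at most $\ell$, where $\ell\le C(tL^3+\log(1/\zeta))$.*

*Proof.* By (2.1), $p_x^t=F(x)/Z(x)$ with $F(x)=\int e_x\,U_{t-1}\,dq$. For complex $x$ we have $|e_x(r)|\le e^{|x|^2/2}$. So $F$ and $Z$ are entire and are bounded by $e^{8L^2}$ on the complex ball of radius $4L$. By (2.2) and Theorem 3.1, Lemma 4.1 applies with $M=e^{CtL^3}$.

For (b), apply Lemma 4.1(a) with $\eta=\zeta$, and write $\Phi_\ell$ in an orthonormal basis of the span of the coefficients of $F_\ell$.

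For (a), note that

$$\mathbb E\,G_i(r)G_i(r')=k^{-1}(4\pi)^{-m/2}e^{-|r-r'|^2/4}=k^{-1}\langle U_0(r),U_0(r')\rangle.$$

We may therefore regard $G$ as a continuous version of $\Gamma U_0$. The sketch is a linear isometry into the space of square-integrable random vectors, so it commutes with averaging. Hence, for each $x$, almost surely

$$f_t(x)=AQ^{t-1}G(x)=\Gamma p_x^t.$$

Almost surely $G\in L^1(q)$. Then $Q^{t-1}G\in L^1(q)$, and $f_t$ is continuous. It remains to apply Lemma 4.1(b) to a countable dense subset of $X$, using $\log\log M\le C\log(tL)$. ∎

By a union bound, one field with $O(\zeta^{-2}(m\log(TL)+\log(1/\delta)))$ coordinates serves all times $t\le T$ together. Part (b) is preferable at very high accuracy, since its length is polylogarithmic in $1/\zeta$ when the other parameters are fixed.

## 5. A closed-form representation for Gaussian mixtures

We return to the setting of [3], now with unequal covariances. Let $q$ have density $\sum_{j=1}^na_jg(\cdot;\theta_j,\Sigma_j)$ with $a_j>0$. Define

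$$\Lambda_j=\Sigma_j(I+\Sigma_j)^{-1},\qquad D_j=I+\Lambda_j,\qquad c_j(x)=\theta_j+\Lambda_j(x-\theta_j),$$

$$w_j(x)=\frac{a_j\,g(x;\theta_j,I+\Sigma_j)}{\nu(x)}.$$

The $w_j(x)$ sum to one, and [3, Theorem 3.1] gives

$$p_x=\sum_jw_j(x)\,g(\cdot;c_j(x),D_j). \tag{5.1}$$

We sample the Fourier transform of (5.1), as in [5, 10], from a law that accounts for all the covariances. Put

$$\rho_j=g(\cdot;0,(2D_j)^{-1}),\qquad \rho=\frac1n\sum_j\rho_j,\qquad b_j=(4\pi)^{-m/4}(\det D_j)^{-1/4},$$

$$\psi_\omega(x)=\sum_jw_j(x)\,b_j\sqrt{\rho_j(\omega)/\rho(\omega)}\;e^{i\omega\cdot c_j(x)}.$$

Draw $\omega_1,\dots,\omega_J$ independently from $\rho$. Let $\Gamma$ be an independent Gaussian sketch of $\mathbb C^J=\mathbb R^{2J}$, and set

$$\Psi(x)=J^{-1/2}\big(\psi_{\omega_l}(x)\big)_{l\le J},\qquad f(x)=\Gamma\Psi(x). \tag{5.2}$$

**Theorem 5.1.** *Let the GMM be $L$-admissible, with $|\theta_j|\le L$ and $\Sigma_j\succeq I/L$ for all $j$. Take*

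$$J=\lceil Cn^2L^{12}\zeta^{-2}\log(1/\zeta)\rceil,\qquad k=\lceil C\zeta^{-2}m\log L\rceil.$$

*With probability at least $0.9$, the map $f$ in (5.2) is a $\zeta$-representation at time $1$ on all of $X$.*

Every GMM with positive definite covariances satisfies these hypotheses for some $L$.

*Proof.* *A single pair.* The function $(2\pi)^{m/2}\sqrt{\rho(\omega)}\,\psi_\omega(x)$ is the characteristic function of $p_x$. By Plancherel's theorem,

$$\mathbb E|\psi_\omega(x)-\psi_\omega(z)|^2=d_1(x,z)^2.$$

Theorem 3.2 applies with $\tau=1/L$, so $1/\beta\le32L^2$. Using $1-e^{-s}\ge s/(1+s)$ and $|x-z|\le2L$, we get

$$d_1(x,z)^2\ge\big(1-e^{-\beta|x-z|^2}\big)\big(\|p_x\|^2+\|p_z\|^2\big)\ge\frac{|x-z|^2}{36L^2}\big(\|p_x\|^2+\|p_z\|^2\big). \tag{5.3}$$

The $j$th Gaussian in (5.1) has norm $b_j$, and all cross terms are nonnegative. So $\sum_jw_j(x)^2b_j^2\le\|p_x\|^2$. Also, $\log w_j$ is $4L$-Lipschitz on $X$, each $c_j$ is $1$-Lipschitz, and $\sum_j\rho_j/\rho=n$. By the Cauchy–Schwarz inequality and (5.3),

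$$\begin{aligned}|\psi_\omega(x)-\psi_\omega(z)|&\le(4L+|\omega|)\,|x-z|\sum_j\max\{w_j(x),w_j(z)\}\,b_j\sqrt{\rho_j/\rho}\\&\le6L\sqrt n\,(4L+|\omega|)\,d_1(x,z).\end{aligned}$$

Each $\rho_j$ has covariance at most $I/2$. Hence $|\psi_\omega(x)-\psi_\omega(z)|^2/d_1(x,z)^2$ has mean $1$ and subexponential norm at most $CnL^4$. By Bernstein's inequality, the relative error of $\Psi$ on a fixed pair exceeds $\zeta/6$ with probability at most

$$2\exp\big(-cJ\zeta^2/(n^2L^8)\big). \tag{5.4}$$

*All pairs.* The real and imaginary parts of $Z\psi_\omega$ extend to entire functions. On the complex ball of radius $4L$, both are bounded by

$$M_\omega=e^{8L^2+4L|\omega|}\sum_ja_j\sqrt{\rho_j(\omega)/\rho(\omega)}.$$

Jensen's inequality gives

$$\mathbb EM_\omega^2\le e^{16L^2}\sum_ja_j\int e^{8L|\omega|}\rho_j\,d\omega\le e^{CL^2}.$$

By Markov's inequality, with probability at least $0.99$ the extension of $Z\Psi$ is bounded by $e^{CL^2}$ on that ball.

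On this event, Cauchy's estimates and (2.2) bound the first two derivatives of $\Psi$ on $X$ by $e^{CL^2}$. With $u=(x-z)/|x-z|$, the quotient

$$\frac{|\Psi(x)-\Psi(z)|}{|x-z|}=\Big|\int_0^1\partial_u\Psi(z+s(x-z))\,ds\Big|$$

is therefore an $e^{CL^2}$-Lipschitz function of the triple $(x,z,u)$. The same holds for $d_1(x,z)/|x-z|$, which is at least $e^{-CL^3}$ by Theorem 3.1.

Fix in advance a net in the set of these triples, with mesh $\zeta e^{-C'L^3}$ for a sufficiently large constant $C'$. It can be chosen with at most $\exp(CL^4\log(1/\zeta))$ elements. By (5.4), with probability at least $0.99$ the relative error is at most $\zeta/6$ throughout the net. It is then at most $\zeta/3$ on all pairs.

*Compression.* The map $\Psi$ now satisfies the hypotheses of Lemma 4.1 with $M=e^{CL^3}$. Apply part (b) to a countable dense subset of $X$, with error $\zeta/3$ and $\delta=0.01$, and use continuity. ∎

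### 5.1. Computational complexity

The matrices and the factors $b_j\sqrt{\rho_j(\omega_l)/\rho(\omega_l)}$ are computed once, in polynomial time. Each point then costs $O(nm^2+J(nm+k))$ arithmetic operations and evaluations of elementary functions. This is polynomial in $n$, $L$ and $1/\zeta$, and independent of the number of data points. We have not optimized the exponents in $J$.

## 6. Optimality of the dimension

The lower bound rests on a realization theorem: up to scale and a small error, diffusion geometries contain every Euclidean configuration of $(tL)^{cm}$ points. Its proof is in Appendix A.

**Theorem 6.1.** *There is an absolute constant $C_0$ with the following property. Let $m,t\ge2$ and $L\ge3m$. Put*

$$S=\lfloor\max(t,L)^{1/12}\rfloor,\qquad N=S^{\lfloor m/2\rfloor},$$

*and assume $S\ge C_0m$. Let $v_1,\dots,v_N$ lie in the unit ball of $\mathbb R^N$. Then there are an $L$-admissible GMM with a common covariance, points $x_1,\dots,x_N$ in the unit ball of $\mathbb R^m$, and $\alpha>0$, such that*

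$$\big|\alpha^{-1}d_t(x_a,x_b)-|v_a-v_b|\big|\le N^{-3}\qquad\text{for all }a,b.$$

**Theorem 6.2.** *Let $m,t\ge2$, $L\ge3m$, $tL\ge(Cm)^{24}$ and $(tL)^{-cm}\le\zeta\le1/2$. There is an $L$-admissible GMM with a common covariance for which every $\zeta$-representation of the unit ball at time $t$ has dimension*

$$k\ge c\,\zeta^{-2}m\log(tL).$$

*In this range, the optimal worst-case dimension is therefore $\Theta(\zeta^{-2}m\log(tL))$.*

*Proof.* For suitable constants, the hypotheses give $S\ge C_0m$, $N\ge(tL)^{m/144}$ and $\zeta\ge N^{-1/4}$.

Suppose first that $5\zeta$ is below the constant in (F3). Apply Theorem 6.1 to the set from (F3) with $\epsilon=5\zeta$, repeating points if there are fewer than $N$. Keep one index for each distinct point. If $f$ is a $\zeta$-representation, then $v_a\mapsto f(x_a)/\alpha$ preserves squared distances within factors $1\pm5\zeta$, because these distances are at least $5N^{-1/4}$. Hence $k\ge c\zeta^{-2}\log N$.

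Otherwise $\zeta$ is bounded below by a constant. Take the $v_a$ to be orthonormal. The points $f(x_a)/\alpha$ then have mutual distances in $[1/2,3]$, and comparing volumes gives $N\le13^k$.

The matching upper bound is Theorem 4.2(a). ∎

The restriction on $\zeta$ is necessary up to the constant in the exponent. For $\zeta\le(tL)^{-Cm}$, Theorem 4.2(b) uses fewer than $\zeta^{-2}$ coordinates.

## 7. Conclusions

The MGC diffusion geometry of an arbitrary measure can be represented with relative error, at any time and without eigenvectors, in $O(\zeta^{-2}m\log(tL))$ dimensions. In the range of Theorem 6.2, this is optimal simultaneously in all four parameters. For one-step diffusion over a GMM, the representation has a closed form of polynomial cost.

### 7.1. Future work

Two questions are not settled here. First, Theorem 6.2 excludes $t=1$. There the lower bound of [6] applies through the example of a single Gaussian, but it loses logarithmic factors in $1/\zeta$. Second, for $t\ge2$ the coordinates (4.1) are iterated integrals. We do not claim that they can be evaluated to the required accuracy in time polynomial in $m$.

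## Appendix A. Proof of Theorem 6.1

Split the coordinates as $x=(x',x'')\in\mathbb R^{m'}\times\mathbb R^{m''}$, where $m''=\lfloor m/2\rfloor$. We build a measure for which the walk quickly forgets the first block, while the second block contains traps that it almost never leaves. A small perturbation lets the starting point $x'$ influence the choice of trap in a prescribed way. At time $t$, only this influence remains.

For a product measure the two blocks evolve independently, and primes mark the objects of each block. We use $S\ge C_0m$, $N\le e^{S^2}$ and $t\le(2S)^{12}$ throughout, with $C_0$ large. Vector error terms are measured in $L^2$.

### A.1. The traps

Choose distinct points $\theta_0,\dots,\theta_N\in S^2\{1,\dots,S+1\}^{m''}$. They satisfy $|\theta_i|^2\le S^7$. Let

$$q''=\tfrac12\operatorname{Unif}\{\pm1\}^{m''}+\tfrac12\operatorname{Unif}\{\theta_0,\dots,\theta_N\}.$$

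Every other atom $\theta$ is at distance at least $S^2/2$ from $\theta_i$. Bound $\nu''$ from below by twice the geometric mean of the terms belonging to $\theta_i$ and $\theta$. This shows that the chain $(R''_s)$ moves from $\theta_i$ to $\theta$ with probability at most

$$\tfrac12\sqrt{q''(\{\theta\})/q''(\{\theta_i\})}\;e^{-|\theta-\theta_i|^2/8}\le Ne^{-S^4/32}.$$

So the chain leaves $\theta_i$ within $t$ steps with probability at most $e^{-S^3}$. Consequently, $H_i=U''_{t-1}(\theta_i)$ is within $2e^{-S^3}$ of $g(\cdot-\theta_i)$.

The Gram matrix of these Gaussians has entries $(4\pi)^{-m''/2}e^{-|\theta_i-\theta_j|^2/4}$. Therefore

$$\Big\|\sum_i\beta_iH_i\Big\|\ge e^{-S}|\beta|\qquad\text{for all }\beta\in\mathbb R^{N+1}.$$

In particular, the space $\{\sum_i\beta_iH_i:\sum_i\beta_i=0\}$ has dimension $N$. Map $\mathbb R^N$ onto it by a linear isometry, and let $V_a=\sum_i\beta_{a,i}H_i$ be the image of $v_a$.

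Define $\chi_a(\theta_i)=\beta_{a,i}/\pi''_0(\{\theta_i\})$, and let $\chi_a=0$ elsewhere. Since $\pi_0''(\{\theta_i\})\ge e^{-S^7/2}/(2N+2)$, we have

$$\|\chi_a\|_\infty\le e^{S^7},\qquad A''\chi_a(0)=0,\qquad A''(\chi_aU''_{t-1})(0)=V_a. \tag{A.1}$$

### A.2. The perturbation

Let $\gamma$ be the standard normal measure on $\mathbb R^{m'}$. For this measure, $\pi'_{y'}=N(y'/2,I/2)$.

Index the $N$ points by $a\in\{0,\dots,S-1\}^{m''}$, and regard $\mathbb R^{m''}$ as a coordinate subspace of $\mathbb R^{m'}$. Put $x'_a=a/S^2$ and $x_a=(x_a',0)$, so that $|x_a|\le1$.

Let $\Omega=2\pi S\,\{S^3,\dots,S^3+S-1\}^{m''}$. Its $N$ elements satisfy $2S^4\le|\omega|\le S^5$. Define

$$T_a(y')=\frac1N\sum_{\omega\in\Omega}\cos\big(\omega\cdot(y'-x_a')\big),\qquad \phi_a(r')=\frac1N\sum_{\omega\in\Omega}e^{|\omega|^2}\cos\big(\omega\cdot(2r'-x_a')\big).$$

Gaussian integration and the orthogonality of characters modulo $S$ give

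$$A'\phi_a=T_a,\qquad T_a(x_b')=\delta_{ab},\qquad\|B'T_a\|_\infty\le e^{-2S^8}. \tag{A.2}$$

For numbers $\lambda_a\in(0,1]$ to be chosen, set

$$\phi(r)=\sum_a\lambda_a\phi_a(r')\chi_a(r''),\qquad K=e^{2S^{10}},\qquad\eta=K^{-4}.$$

Then $\|\phi\|_\infty\le K$. From now on, $A$, $P$ and $U_j=U_j'\otimes U_j''$ refer to the product measure $q_0=\gamma\otimes q''$. By (A.1) and (A.2),

$$A\phi(x_a)=0,\qquad A(\phi\,U''_{t-1})(x_a)=\lambda_aV_a. \tag{A.3}$$

The function $\phi$ vanishes on the support of $q_*=\gamma\otimes\operatorname{Unif}\{\pm1\}^{m''}$. A direct computation gives $\sigma(q_*)=3^{-m'/2-1}e^{-m''}\ge e^{-m}/3$.

In each of the next two cases we find a measure $q$ with $\sigma(q)>e^{-L}$ whose diffusion satisfies

$$p^t_{x_a}=p_*+\alpha_0\big(h\otimes V_a+O(e^{-S^8})\big). \tag{A.4}$$

Here $p_*$, $\alpha_0>0$ and $h$ do not depend on $a$, and $\|h\|\ge e^{-S}$.

### A.3. The case $t\ge L$

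Here $t\ge S^{12}$. Take $\lambda_a=1$, and let $q$ be proportional to $(1+\eta\phi)q_0$. Then $q\ge q_*/3$, so $\sigma(q)\ge e^{-m}/9>e^{-L}$.

Let $\hat A$ be the operator $A$ of the measure $q$, and put $\mathcal CW=A(\phi W)-(A\phi)(AW)$. Then

$$\hat AW=AW+\frac{\eta\,\mathcal CW}{1+\eta A\phi}.$$

In operator norm on bounded functions, $\|\hat A-A\|\le4\eta K$ and $\|\hat A-A-\eta\mathcal C\|\le4\eta^2K^2$. Telescoping gives

$$\begin{aligned}p_x^t&=AU_{t-1}(x)+\sum_{s=0}^{t-1}P^s(\hat A-A)(B\hat A)^{t-1-s}U_0(x)\\&=AU_{t-1}(x)+\eta\sum_{s=0}^{t-1}P^s\mathcal CU_{t-1-s}(x)+O(t^2\eta^2K^2).\end{aligned} \tag{A.5}$$

Under $q_0$, each step halves the first block and adds independent Gaussian noise. So $U_j'(r')$ is a Gaussian density with mean $2^{-j}r'$ and a covariance between $I$ and $2I$ that does not depend on $r'$. In particular,

$$\|U_j'(r')-U_j'(0)\|\le2^{-j}|r'|. \tag{A.6}$$

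In the same way, $AU_{t-1}(x_a)$ is within $2^{-t}$ of $AU_{t-1}(0)$. We now evaluate the summands of (A.5) at $x_a$, writing $j=t-1-s$.

*Terms with $s\ge t/2$.* The map $y'\mapsto\pi'_{y'}$ is $1$-Lipschitz in $L^1$, so $\mathcal CU_j$ is $3K$-Lipschitz in $y'$. Couple the walks from $x_a$ and from $0$ with the same noise. The summand is then within $3K2^{-s}$ of its value at $0$.

*Terms with $s<t/2$.* Replace $U_j$ by $\bar U_j(r)=U_j'(0)\otimes U_j''(r'')$. By (A.6), this changes the summand by at most

$$2K2^{-j}\,\mathbb E|R'_{s+1}|=O(K\sqrt m\,2^{-t/2}).$$

Moreover,

$$\mathcal C\bar U_j(y)=U_j'(0)\otimes\sum_bT_b(y')\,\big[A''(\chi_bU_j'')-(A''\chi_b)(A''U''_j)\big](y'').$$

For $s\ge1$, (A.2) gives $\|(P')^sT_b\|_\infty\le e^{-2S^8}$, so the summand has norm at most $2Ne^{S^7-2S^8}$. For $s=0$, (A.3) shows that it equals $U'_{t-1}(0)\otimes V_a$.

After division by $\eta$, the errors add up to

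$$O\big(K^42^{-t}+tK\sqrt m\,2^{-t/2}+tNe^{S^7-2S^8}+t^2K^{-2}\big)=O(e^{-S^8}).$$

This proves (A.4) with $\alpha_0=\eta$ and $h=U'_{t-1}(0)$. The norm of $h$ is at least $(8\pi)^{-m/4}\ge e^{-S}$.

### A.4. The case $L>t$

Here $L\ge S^{12}$. Take $\lambda_a=e^{-|x_a'|^2/4}$, and let $q$ be proportional to

$$\delta_0\otimes q''+\eta\,(1+\phi/K)\,q_0.$$

Then $q\ge\eta q_*/4$, so $\sigma(q)\ge\eta e^{-m}/12>e^{-L}$. Put

$$\pi_y^\circ=\delta_0\otimes\pi''_{y''},\qquad \mu_y=(1+\phi/K)\,(\pi'_{y'}\otimes\pi''_{y''}),\qquad\iota(y)=2^{-m'/2}e^{|y'|^2/4}.$$

The posterior $\hat\pi_y$ of $q$ is the normalization of $\pi_y^\circ+\eta\iota(y)\mu_y$. The mass of $\mu_y$ is at most $2$. So $\hat\pi_y-\pi_y^\circ$ has total variation norm at most $4\eta\iota(y)$.

Let $\hat A$ and $A^\circ$ integrate against $\hat\pi_y$ and $\pi^\circ_y$. Set

$$\hat U=(B\hat A)^{t-1}U_0,\qquad U^\circ=(BA^\circ)^{t-1}U_0.$$

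Because $t\ge2$, the function $U^\circ(r)=g\otimes U''_{t-1}(r'')$ does not depend on $r'$. We have $B\iota(r)=e^{|r'|^2/2}$ and $A^\circ B\iota=1$, so telescoping gives

$$\|\hat U(r)-U^\circ(r)\|\le4\eta\sum_{s=0}^{t-2}(BA^\circ)^sB\iota(r)\le4\eta t\,e^{|r'|^2/2}. \tag{A.7}$$

By (A.3), the measure $\mu_{x_a}$ has mass $1$. Also $\pi^\circ_{x_a}=\pi^\circ_0$. Hence

$$p_{x_a}^t=\int\hat U\,d\pi_0^\circ+\frac{\eta\iota(x_a)}{1+\eta\iota(x_a)}\int\hat U\,d(\mu_{x_a}-\pi_0^\circ).$$

Replace $\hat U$ by $U^\circ$ in the last integral. Since $\int e^{|r'|^2/2}\,d\pi'_{x_a'}\le2^m$, the bound (A.7) shows that the error is $O(\eta t2^m)$. By (A.3), the resulting integral equals $K^{-1}\lambda_a\,g\otimes V_a$.

Finally, $\iota(x_a)\lambda_a=2^{-m'/2}$. Thus (A.4) holds with $h=g$ and $\alpha_0=\eta2^{-m'/2}/K$, the error being $O(\eta Kt2^m)=O(e^{-S^8})$.

### A.5. Passage to a Gaussian mixture

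Put $\alpha=\alpha_0\|h\|$. In both cases, (A.4) gives

$$\big|\alpha^{-1}d_t(x_a,x_b)-|v_a-v_b|\big|\le Ce^{S-S^8}<N^{-3}.$$

Finite Gaussian mixtures with a common covariance are weakly dense in the probability measures. It remains to check that this strict inequality, and $\sigma(q)>e^{-L}$, survive weak approximation of $q$.

The spread is a continuous function of the moments of order at most two of $e^{-|r|^2}q(dr)$. These are integrals of bounded continuous functions against $q$, so the spread is weakly continuous.

Weak convergence of the measures also gives pointwise convergence of $k_\varepsilon$ and $\nu$, and hence of the joint density of $(Y_1,\dots,Y_t)$ from any fixed starting point. By Scheffé's lemma, the densities $p_x^t$ converge in $L^1$. They are bounded by $g(0)$, so they also converge in $L^2$. A sufficiently close GMM therefore has all the required properties. ∎
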